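# SYMMETRIC QUASI-NEWTON METHODS FOR NONSYMMETRIC GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Josephy's quasi-Newton method for $0\in F(x)+N_C(x)$ uses symmetric positive definite matrices, each step is a convex minimization over $C$. The classical theory of such updates requires a symmetric Jacobian. We determine how much symmetry is needed for superlinear convergence on every closed convex set $C$. We assume that $F'$ is locally Lipschitz, and we consider points at which $F\neq0$ and $F'$ is positive definite on $F^\perp$. The answer is the Frobenius integrability condition $F\wedge dF=0$, which is automatic in the plane.

If the condition holds at the solution, then BFGS and DFP converge locally and Q-superlinearly from any symmetric positive definite initial matrix, and PSB does so from suitable ones. The first update is skipped, although BFGS and DFP need not skip it when the Jacobian is positive definite.

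If the condition fails at a point, consider any countable family of deterministic methods that use $C$ only by minimizing strictly convex coercive functions over it. There is one set $C$, with a solution near that point, on which all of them have root convergence factor at least $\tau/200$. Here $\tau>0$ is an explicit measure of nonintegrability at the solution. A method with one quadratic minimization per step locally attains a factor of at most $\tau$.

AMS Subject Classification: 65K15, 90C33, 90C53

Key Words: Variational Inequalities, Symmetric Secant Updates, Superlinear Convergence, Integrability.

## Significance and Explanation

Equilibrium problems are often attacked by solving a sequence of optimization problems, because an optimization code for the constraints is already at hand. This paper asks when that strategy can converge superlinearly whatever the convex constraints are. For regular problems whose constraints bind at the solution, the deciding condition is the one that tells economists whether a demand system comes locally from a utility function. When it holds, the standard symmetric updates are superlinear even though the Jacobian is not symmetric. When it fails, no deterministic choice of optimization problems is superlinear for all constraint sets.

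## 1. Introduction.

Throughout, $F:R^n\to R^n$ has a locally Lipschitz derivative, and $C$ denotes a nonempty closed convex subset of $R^n$. A matrix $A$, symmetric or not, is positive definite on a subspace if $\langle Ad,d\rangle>0$ for every nonzero $d$ in it.

**Definition 1.** For $x\in C$ let $N_C(x):=\{p\mid\langle p,z-x\rangle\le0\text{ for all }z\in C\}$. For $x\notin C$ let $N_C(x)$ be empty. The generalized equation given by $F$ and $C$ is
$$0\in F(x)+N_C(x).\tag{1}$$

Josephy [12] studied the iteration
$$0\in F(x_k)+B_k(x_{k+1}-x_k)+N_C(x_{k+1})\tag{2}$$
and proved its local Q-superlinear convergence at a strongly regular solution $x^*$. Two of the three updates he names, PSB and DFP, produce symmetric matrices. This is attractive, because for symmetric positive definite $B_k$ the subproblem (2) minimizes a convex quadratic over $C$. However, the estimates from [6] on which he relies for these two updates assume that $F'(x^*)$ is symmetric. That assumption generally fails in equilibrium models, and it fails in his own test problem.

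We ask for which maps $F$ symmetric matrices suffice for superlinear convergence, whatever the set $C$.

**Definition 2.** Let $T(x):=F(x)^\perp$. The point $x$ is *admissible* if $F(x)\ne0$ and $F'(x)$ is positive definite on $T(x)$. The map $F$ is *integrable at* an admissible point $x$ if
$$\langle F'(x)d,d'\rangle=\langle F'(x)d',d\rangle\quad\text{for all }d,d'\in T(x).\tag{3}$$

The admissible points form an open set. Where $F\neq0$, admissibility says exactly that Josephy's regularity hypothesis holds for every $C$ (Lemma 3).

Condition (3) is the Frobenius condition $\omega\wedge d\omega=0$ at $x$, for the form $\omega=\sum F_i\,dx_i$. A smooth nonvanishing $F$ satisfies it on an open set exactly when $F$ is locally a positive function times a gradient. It is the integrability condition of demand theory [17], and it always holds when $n\le2$.

Section 2 describes the updates and earlier work. Section 3 proves that (3), at an admissible solution, gives local Q-superlinear convergence. Section 4 proves a converse for all deterministic methods that use $C$ only through convex minimization. Section 5 shows that the resulting lower bound on the rate is sharp up to an absolute constant. Section 6 gives explicit examples.

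## 2. Symmetric Quasi-Newton Methods.

Write $s_k:=x_{k+1}-x_k$ and $y_k:=F(x_{k+1})-F(x_k)$. With indices omitted, the updates are
$$\begin{aligned}
\text{PSB:}\quad&B^+=B+\frac{(y-Bs)s^T+s(y-Bs)^T}{s^Ts}-\frac{s^T(y-Bs)}{(s^Ts)^2}\,ss^T,\\
\text{DFP:}\quad&B^+=\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts},\\
\text{BFGS:}\quad&B^+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.
\end{aligned}$$
For $k\ge1$ we take $B_{k+1}=B_k^+$, or $B_{k+1}=B_k$ if $s_k=0$. The matrix $B_1$ is specified separately, the natural choices being $B_0$ and $B_0^+$. The iteration is *well defined* if all the $B_k$ exist and are positive definite. Runs of PSB with indefinite matrices are not considered.

Put $e_k:=x_k-x^*$ and $q_k:=\|e_{k+1}\|/\|e_k\|$, with $0/0:=0$. Convergence is Q-superlinear if $q_k\to0$. The *R-factor* of the sequence is $\limsup\|e_k\|^{1/k}$. Convergence is R-superlinear if the R-factor is zero, which is a weaker property.

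To measure the failure of (3) at an admissible point $x$, let $P$ be the orthogonal projector onto $T(x)$, let $A=F'(x)$, and define
$$H(x):=\tfrac12P(A+A^T)P+(I-P),\qquad K(x):=\tfrac12P(A-A^T)P,$$
$$\kappa:=\|H^{-1/2}KH^{-1/2}\|,\qquad\beta:=\sqrt{1+\kappa^2},\qquad\tau:=\frac{\kappa}{1+\beta}\in[0,1).$$
All of these are locally Lipschitz functions of $x$, and (3) holds if and only if $\tau(x)=0$. We will use the identities
$$\tau^2=\frac{\beta-1}{\beta+1},\qquad1+\tau^2=\frac{2\beta}{\beta+1}.\tag{4}$$
An invertible change of variables replaces $F$ by $L^TF(\bar x+L\,\cdot)$ and $B$ by $L^TBL$. It preserves (1), (2), and the DFP and BFGS updates. It also preserves $\kappa$, which depends only on the bilinear form of $F'(x)$ on $T(x)$.

Josephy's regularity assumption has been relaxed by Bonnans [5] and, for Broyden's nonsymmetric update, by Aragón Artacho, Belyakov, Dontchev and López [3]. In constrained optimization, where the Hessian is symmetric to begin with, it is classical that superlinear convergence depends only on a projection of the matrix error [4]. Methods that solve nonsymmetric problems through symmetric subproblems include the PIES algorithm [2] and the schemes of Pang and Chan [14], Dafermos [8], and Hammond and Magnanti [9]. Their analyses give convergence, or linear convergence, under limits on the asymmetry or on the step length. We know of no earlier result that ties superlinear convergence to (3).

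The closest lower bound known to us is that of Zhang, Hong and Zhang [20] for proximal methods on bilinearly coupled saddle point problems. The expression $\kappa/(1+\sqrt{1+\kappa^2})$ appears there, and earlier in Widlund's work on linear equations [19], with $\kappa$ measuring the asymmetry of the whole Jacobian. The bound in [20] needs a dimension that grows with the number of steps, so it does not exclude superlinear convergence on any fixed problem. Our bound concerns a given nonlinear $F$, one set $C$, and infinite runs. It does not apply to methods that use an explicit description of $C$, such as those in [1] and [10].

Several tools are borrowed. Section 3 uses the potential functions of Broyden, Dennis and Moré [6] and of Byrd and Nocedal [7]. Local convergence with unit steps from an inaccurate initial matrix, at a rate of the form $(Q/k)^{k/2}$, was obtained for unconstrained minimization by Rodomanov and Nesterov [16]. Section 4 builds a resisting oracle in the sense of Nemirovsky and Yudin [13], and its circle of perturbations is akin to the Ville cycles of demand theory [11]. The iteration in Section 5 is a variant of Tseng's forward-backward-forward step [18].

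Three lemmas complete this section. The first says that a chord joining two points with nearly equal nonzero normals is nearly tangent. No smoothness of $C$ is needed.

**Lemma 1.** *If $-v\in N_C(x)$ and $-v'\in N_C(x')$, then $\langle v'-v,x'-x\rangle\le0$, and for every $\nu\in R^n$,*
$$|\langle\nu,x'-x\rangle|\le\max\{\|v-\nu\|,\|v'-\nu\|\}\,\|x'-x\|.$$

*Proof.* By definition, $\langle v',x'-x\rangle\le0\le\langle v,x'-x\rangle$. This gives the first claim, and also $\langle\nu-v,x'-x\rangle\le\langle\nu,x'-x\rangle\le\langle\nu-v',x'-x\rangle$. ∎

**Lemma 2.** *Fix $x^*$, put $\nu:=F(x^*)$, and let $\mathcal L$ be a compact set of symmetric positive definite matrices. There is a constant $c_0$, independent of $C$, with the following property. Suppose that $x^*$ solves (1), that $B\in\mathcal L$, that $\|x-x^*\|\le1$, and that $v:=F(x)+B(z-x)$ satisfies $-v\in N_C(z)$. Then*
$$\|z-x^*\|+\|v-\nu\|\le c_0\|x-x^*\|.$$

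*Proof.* We have $v-\nu=B(z-x^*)+b$, where $b:=F(x)-\nu-B(x-x^*)=O(\|x-x^*\|)$. Lemma 1 gives $\langle v-\nu,z-x^*\rangle\le0$. Hence $\lambda_{\min}(B)\|z-x^*\|\le\|b\|$, and the bound on $v-\nu$ follows. ∎

Recall from Robinson [15] that a solution $x^*$ is strongly regular if, for small $p$, the relation
$$p\in F(x^*)+F'(x^*)(x-x^*)+N_C(x)\tag{5}$$
has a unique solution near $x^*$, and this solution is Lipschitz in $p$.

**Lemma 3.** *Let $F(x^*)\ne0$. Then $x^*$ is admissible if and only if it is strongly regular for every $C$ for which it solves (1).*

*Proof.* Put $\nu:=F(x^*)$ and $A:=F'(x^*)$. If $x^*$ is admissible, there are $\varepsilon,\mu>0$ such that $\langle Ad,d\rangle\ge\mu\|d\|^2$ whenever $|\langle\nu,d\rangle|\le\varepsilon\|d\|$. Intersect $C$ with the closed ball about $x^*$ of radius $r>0$, where $\|A\|r\le\varepsilon/2$. On this compact convex set (5) is solvable. By Lemma 1, solutions $x,x'$ for $\|p\|,\|p'\|\le\varepsilon/2$ satisfy $\mu\|x'-x\|\le\|p'-p\|$. For small $p$ the solution is therefore interior to the ball, where the normal cone is that of $C$.

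Conversely, suppose $0\ne d\perp\nu$ and $\langle Ad,d\rangle\le0$. For $C=x^*+R_+d$ the point $x^*$ solves (1), but (5) has no solution when $\langle p,d\rangle>0$. ∎

## 3. Local Q-Superlinear Convergence.

Let $F$ be integrable at an admissible point $x^*$. Then there is a symmetric positive definite matrix $S$ with
$$Sd=F'(x^*)d\quad\text{for all }d\in T(x^*).\tag{6}$$
Indeed, in an orthonormal basis whose last vector is parallel to $F(x^*)$, write
$$F'(x^*)=\begin{pmatrix}A_0&*\\l^T&*\end{pmatrix}\qquad\text{and take}\qquad S:=\begin{pmatrix}A_0&l\\l^T&t\end{pmatrix}.$$
Here $A_0$ is symmetric positive definite, and $t$ is any number greater than $l^TA_0^{-1}l$.

The matrix $S$ may be far from $F'(x^*)$. The proof below shows that every step after the first is so nearly tangent that the difference has only a summable effect on the update.

**Theorem 1.** *Let $F$ be integrable at the admissible point $x^*$, and let $S$ be as in (6). Fix one of the three updates and a compact set $\mathcal K$ of symmetric positive definite matrices. For PSB, assume that $\|B-S\|_F<\lambda_{\min}(S)$ for all $B\in\mathcal K$.*

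*Then there are $\delta,Q>0$ such that the following holds for every $C$ for which $x^*$ solves (1). If $\|x_0-x^*\|\le\delta$ and $B_0,B_1\in\mathcal K$, then the iteration (2) is well defined and*
$$\sum_{k\ge0}q_k^2\le Q.\tag{7}$$
*In particular, $x_k\to x^*$ Q-superlinearly, and $\|e_k\|\le(Q/k)^{k/2}\|e_0\|$ for $k\geq1$.*

*If $F'(x^*)$ is positive definite on $R^n$, the same conclusions hold for DFP and BFGS with $B_0\in\mathcal K$ and $B_1=B_0^+$.*

*Proof.* For DFP and BFGS we change variables so that $S=I$. This affects only the constants. Put $\nu:=F(x^*)$ and $A:=F'(x^*)$. All constants below, including those in $O(\cdot)$, are independent of $C$ and $k$.

*Step 1: a potential for the update.* Define
$$V(B):=\begin{cases}\|B-S\|_F^2&\text{for PSB},\\ \operatorname{tr}B-\log\det B&\text{for BFGS},\\ \operatorname{tr}B^{-1}-\log\det B^{-1}&\text{for DFP}.\end{cases}$$
Then $V\ge0$. Let $\ell:=\max_{\mathcal K}V$. Choose $\ell'>\ell$ so that $\mathcal L:=\{B=B^T\mid V(B)\le\ell'\}$ is a compact set of positive definite matrices. For PSB it suffices to take $\ell'<\lambda_{\min}(S)^2$. For the other two updates, $V$ is defined on the positive definite cone and any $\ell'>\ell$ will do.

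Suppose first that $B\in\mathcal L$, $\|s\|=1$ and $y=Ss$. We claim that, for some $c_1>0$,
$$V(B^+)\le V(B)-c_1\|(B-S)s\|^2.\tag{8}$$
For PSB this follows from $B^+-S=(I-ss^T)(B-S)(I-ss^T)$.

For BFGS put $t:=s^TBs$. Then $\operatorname{tr}B^+=\operatorname{tr}B-\|Bs\|^2/t+1$ and $\det B^+=(\det B)/t$, so
$$V(B)-V(B^+)=\|Bs-ts\|^2/t+(t-1-\log t).$$
Since $t$ ranges over a compact subset of $(0,\infty)$, the right side is at least a positive multiple of $\|Bs-ts\|^2+(t-1)^2=\|Bs-s\|^2$.

For DFP, $(B^+)^{-1}$ is the BFGS update of $B^{-1}$ with $s$ and $y$ exchanged. The decrease is thus at least a positive multiple of $\|B^{-1}s-s\|^2\ge\|B\|^{-2}\|Bs-s\|^2$. This proves (8).

Each update is smooth near the compact set $\{(B,s,Ss)\mid B\in\mathcal L,\ \|s\|=1\}$, which it maps into $\mathcal L$. It is also unchanged when $s$ and $y$ are scaled together. Hence there are $\varepsilon_0,c_2>0$ with the following property. If $B\in\mathcal L$ and $\|y-Ss\|\le\varepsilon\|s\|$ with $0\le\varepsilon\le\varepsilon_0$, then $B^+$ exists and is positive definite, and
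$$V(B^+)\le V(B)-c_1\theta^2+c_2\varepsilon,\qquad\theta:=\|(B-S)s\|/\|s\|.\tag{9}$$
For $s=0$ this holds with $B^+=B$ and $\theta=0$.

*Step 2: one iteration.* Let $k\ge1$. Suppose that $B_{k-1},B_k\in\mathcal L$ and $\|e_{k-1}\|,\|e_k\|\le\delta_0$, where $\delta_0\le1$ is small. Put $v_{j+1}:=F(x_j)+B_js_j$, so that $-v_{j+1}\in N_C(x_{j+1})$. By Lemma 2, for $j=k-1$ and $j=k$, the vectors $e_{j+1}$, $s_j$ and $v_{j+1}-\nu$ are $O(\|e_j\|)$.

Apply Lemma 1 to the pairs $x^*,x_k$ and $x_k,x_{k+1}$. This gives
$$\langle\nu,e_k\rangle=O(\|e_{k-1}\|\,\|e_k\|),\qquad\langle\nu,s_k\rangle=O(\|e_{k-1}\|\,\|s_k\|).$$
By (6), $A-S=p\nu^T$ for some vector $p$. Together with the Lipschitz continuity of $F'$, these bounds yield
$$F(x_k)-\nu-Se_k=O(\|e_{k-1}\|\,\|e_k\|),\qquad y_k-Ss_k=O(\|e_{k-1}\|\,\|s_k\|).\tag{10}$$

Now
$$v_{k+1}-\nu=Se_{k+1}+(B_k-S)s_k+\big(F(x_k)-\nu-Se_k\big),$$
and $\langle v_{k+1}-\nu,e_{k+1}\rangle\le0$ by Lemma 1. Since $S$ is positive definite, the first part of (10) gives $q_k=O(\theta_k+\|e_{k-1}\|)$. If $\delta_0$ is small enough, the second part allows us to use (9) with $\varepsilon=O(\|e_{k-1}\|)$. So $B_{k+1}$ exists and is positive definite, and there are $c_3,c_4>0$ such that
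$$V(B_{k+1})+c_3q_k^2\le V(B_k)+c_4\|e_{k-1}\|.\tag{11}$$

*Step 3: induction.* Set
$$Q:=c_0^2+\ell'/c_3,\qquad\Gamma:=1+\sum_{k\ge1}(Q/k)^{k/2}<\infty.$$
Choose $\delta$ so that $\Gamma\delta\le\delta_0$ and $c_4\Gamma\delta\le\ell'-\ell$. We show for each $m\ge1$ that
$$B_0,\dots,B_m\in\mathcal L\quad\text{and}\quad\sum_{k<m}q_k^2\le Q.\tag{12}$$
For $m=1$ this follows from Lemma 2.

Assume (12). The inequality of arithmetic and geometric means gives $\|e_k\|\le(Q/k)^{k/2}\|e_0\|$ for $1\le k\le m$. Hence $\sum_{k\le m}\|e_k\|\le\Gamma\delta$. Thus (11) holds for $k=1,\dots,m$, and summation gives
$$V(B_{m+1})+c_3\sum_{k=1}^mq_k^2\le\ell+c_4\Gamma\delta\le\ell'.$$
Since $q_0\le c_0$, this is (12) for $m+1$. The bound (7) and its stated consequences follow.

Finally, suppose that $A$ is positive definite and $B_0\in\mathcal K$. For $x_0$ near $x^*$, Lemma 2 shows that $(s_0,y_0)/\|s_0\|$ lies in a fixed compact set of pairs with $y^Ts>0$, unless $s_0=0$ and $B_1=B_0$. The DFP or BFGS update $B_1$ therefore lies in a fixed compact set of positive definite matrices. Enlarge $\mathcal K$ to contain this set and apply the first part. ∎

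Only integrability at the single point $x^*$ was used. In particular, when $n=2$ the theorem applies at every admissible solution, however large the skew part of the Jacobian is.

## 4. Necessity of Integrability.

We first describe the methods to which the converse applies.

**Definition 3.** A *minimization method* is a deterministic rule that assigns to each finite list $z_1,\dots,z_k\in R^n$, $k\ge0$, an estimate $x_k\in R^n$ and a strictly convex coercive function $g_{k+1}:R^n\to R$. When the method is applied to $C$, the point $z_{k+1}$ is the minimizer of $g_{k+1}$ over $C$. The rule may depend on $F$ in any way, but it may not depend on $C$.

With a fixed starting pair $(x_0,B_0)$, the iteration (2) is such a method for any deterministic choice of symmetric positive definite matrices based on $F$ and the past iterates. If the iteration breaks down, we continue it by an arbitrary rule. The matrices need not be bounded or satisfy a secant equation.

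**Theorem 2.** *Let $\bar x$ be an admissible point at which $F$ is not integrable. Let $U$ be a neighborhood of $\bar x$, and let a countable family of minimization methods be given. Then there are a closed convex set $C$ and an admissible solution $x^*\in U$ of (1) such that every method in the family, applied to $C$, satisfies*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\ge\tau(x^*)/200>0.$$
*In suitable affine coordinates, $C$ is the epigraph of a strongly convex function with Lipschitz gradient.*

*Proof.* In this proof $\kappa,\beta,\tau$ are evaluated at $\bar x$, and $\rho:=\tau/150$. We write $\bar B(w,r)$ for a closed ball in $R^{n-1}$.

*Step 1: coordinates.* Move the origin to $\bar x$. As the first $n-1$ basis vectors take a basis of $T(\bar x)$ that is orthonormal for $\beta H(\bar x)$. As the last take $F(\bar x)/\|F(\bar x)\|^2$. Write $x=(u,h)$ and $F=(F_1,F_2)$ in $R^{n-1}\times R$, and put $G:=F_1/F_2$ near the origin. Then
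$$F(0)=(0,1),\qquad G(0)=0,\qquad G_u(0)=(I+K_0)/\beta,$$
where $K_0$ is skew and has norm $\kappa>0$.

There is a plane $\Pi\subset R^{n-1}$ on which $K_0=\kappa J$, with $J$ a rotation of $\Pi$ through a right angle. Let $M:=I+G_u(0)$. Then $\|M^{-1}\|\le1$. On $\Pi$ we have $M=\frac{1+\beta}{\beta}(I+\tau J)$, so (4) gives
$$M^{-1}a=\tfrac12(a-\tau Ja)\quad\text{for }a\in\Pi.\tag{13}$$

Let $f$ be convex and differentiable. A point $(u,f(u))$ near the origin solves (1) with $C=\operatorname{epi}f$ if and only if
$$\Phi_f(u):=G(u,f(u))+\nabla f(u)=0.$$

For $r_0>0$, let $\mathcal F$ be the set of $C^2$ functions with $\frac12I\preceq f''\preceq\frac32I$ that equal $\frac12\|u\|^2$ for $\|u\|\ge r_0$. On $\bar B(0,r_0)$ such functions satisfy $\|\nabla f\|\le3r_0$ and $|f|\le3r_0^2$. We can therefore fix $r_0$ so small that the following hold for all $f\in\mathcal F$ and $\|u\|\le r_0$:

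- The point $x=(u,f(u))$ is admissible and lies in a fixed compact subset of $U$ on which all points are admissible, $F_2>0$, and $\frac12\tau\le\tau(x)\le\frac43\tau$.
- If $f''(u)=I$, then $\|\Phi_f'(u)-M\|\le\tau/100$.

A *stage* is a triple $(f,w,r)$ such that $f\in\mathcal F$, $\bar B(w,r)\subset\bar B(0,r_0)$, $f''=I$ on $\bar B(w,r)$, and $\Phi_f(w)=0$. The first stage is $(\frac12\|u\|^2,0,r_0)$.

*Step 2: a circle of new stages.* Fix a $C^2$ function $\psi\ge0$ that equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$, and has $|\psi'|\le4$ and $|\psi''|\le24$. Quintic interpolation on $[\frac12,1]$ gives such a function. For a unit vector $a$, the Hessian of $\psi(\|u\|)\langle a,u\rangle$ has norm at most $24+2\cdot4=32$.

Given a stage $(f,w,r)$ and a unit vector $a\in\Pi$, put $\sigma:=r/64$ and
$$f_a(u):=f(u)+\sigma\,\psi(\|u-w\|/r)\,\langle a,u-w\rangle.$$
The added term is supported in $\bar B(w,r)$, and its Hessian has norm at most $\frac12$. Hence $f_a\in\mathcal F$. Moreover $f_a''=I$ on $\bar B(w,r/2)$, and $\Phi_{f_a}(w)=\sigma a$.

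On $\bar B(w,\sigma)$, the map $u\mapsto u-M^{-1}\Phi_{f_a}(u)$ has Lipschitz constant at most $\tau/100$. By (13) it moves $w$ by at most $\sigma/\sqrt2$. It therefore maps this ball into itself. Its fixed point $w_a$ satisfies $\Phi_{f_a}(w_a)=0$ and
$$\big\|w_a-w+\tfrac\sigma2(a-\tau Ja)\big\|\le\sigma\tau/100.$$
It follows that $(f_a,w_a,\rho r)$ is a stage whose ball lies in $\bar B(w,r/2)$, and that
$$\langle w_a-w,Ja\rangle\ge0.49\,\sigma\tau\ge1.1\,\rho r.\tag{14}$$

*Step 3: excluding a point.* Given any point $(u,h)$, choose $a$ to minimize $\langle a,u-w\rangle$ over the unit circle of $\Pi$, and pass to the stage $(f_a,w_a,\rho r)$. We call this *excluding* the point. Since $\psi\ge0$,
$$f_a(u)=\min_{a'}f_{a'}(u).\tag{15}$$
Minimality on the circle also gives $\langle u-w,Ja\rangle=0$. By (14),
$$\operatorname{dist}\big(u,\bar B(w_a,\rho r)\big)\ge\rho r/10.\tag{16}$$

Consider any infinite sequence of exclusions. The balls are nested, and their radii decrease geometrically. Each exclusion changes $f$ and $\nabla f$ uniformly by $O(r)$. So the functions and their gradients converge uniformly to $f_*$ and $\nabla f_*$, where $f_*$ is strongly convex with Lipschitz gradient. The centers converge to the common point $u^*$ of the balls, and $\Phi_{f_*}(u^*)=0$. Thus $x^*:=(u^*,f_*(u^*))$ is an admissible point of $U$ that solves (1) for $C:=\operatorname{epi}f_*$.

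*Step 4: answering a subproblem.* Suppose a method submits the function $g$ when the stage is $(f,w,r)$. The set
$$\bigcup_a\operatorname{epi}f_a=\operatorname{epi}\big(\min_af_a\big)$$
is closed, so $g$ attains its minimum there at some point $z=(u,h)$. We return $z$ as the answer and exclude it.

By (15), $z\in\operatorname{epi}f_a$ for the chosen $a$. Hence $z$ minimizes $g$ over $\operatorname{epi}f_a$. All later changes to the function take place in $\bar B(w_a,\rho r)$. By (16), the final set $C$ therefore coincides with $\operatorname{epi}f_a$ near $z$. So $z$ is a local minimizer of $g$ over $C$, and by strict convexity it is the unique global minimizer. The answer is thus correct for $C$, whatever exclusions follow.

*Step 5: scheduling.* List the methods so that each occurs infinitely often. Let $r$ be the radius at the start of round $j$, and choose $N\ge j$ so that $(\rho r/10)^{1/N}\ge1-1/j$. Run the $j$th method from its beginning, answering its first $N$ subproblems as in Step 4. Then exclude its estimate $x_N$.

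The answers are the true ones for $C$, so $x_N$ is the estimate that this method produces on $C$. The last ball of the round has radius $\rho^{N+1}r$ and contains $u^*$. By (16),
$$\|x_N-x^*\|\ge\rho^{N+1}r/10\ge\big((1-1/j)\rho\big)^N.$$
Every method therefore has R-factor at least $\rho=\tau/150\ge\tau(x^*)/200$. The R-factor does not depend on the affine coordinates used. ∎

Theorems 1 and 2 together answer the question of Section 1.

**Corollary 1.** *Let $D$ be an open set of admissible points. Fix any one of the PSB, DFP and BFGS updates, with $B_1=B_0$. The following are equivalent.*

*(a) $F$ is integrable at every point of $D$.*

*(b) For every $C$ and every solution $x^*\in D$, there is a nonempty open set of starting pairs $(x_0,B_0)$, with $B_0$ symmetric, from which the iteration is well defined and converges Q-superlinearly to $x^*$.*

*(c) There is a countable family of minimization methods such that, for every $C$ and every solution $x^*\in D$, some member converges R-superlinearly to $x^*$.*

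*Proof.* Theorem 1, with $\mathcal K$ a small closed ball about $S$, shows that (a) implies (b). Taking all rational starting pairs shows that (b) implies (c). Theorem 2 shows that (c) implies (a). ∎

For monotone maps, the failure occurs from most starting pairs in the sense of Baire category.

**Corollary 2.** *Suppose that $F'$ is positive definite everywhere, and that $F$ is not integrable at some point where $F\ne0$. Then there is a set $C$, with solution $x^*$, on which DFP and BFGS with $B_1=B_0^+$ have R-factor at least $\tau(x^*)/200>0$ from a residual set of starting pairs $(x_0,B_0)$, with $B_0$ symmetric positive definite.*

*Proof.* Strict monotonicity makes every run well defined and makes the solution unique. Apply Theorem 2 to both updates and all rational starting pairs.

A run from a rational pair never has $s_k=0$, since then $x_k=x^*$ and the run would stay there. Hence each $x_k$ is a continuous function of the starting pair near each rational pair. Fix an update, an integer $m$, and a rational $t\in(0,\tau(x^*)/200)$. The pairs for which $\|e_k\|>t^k$ for some $k\ge m$ contain a neighborhood of every rational pair, and so contain an open dense set. Intersect these countably many sets. ∎

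## 5. The Linear Rate Without Integrability.

The following minimization method uses the derivative of $F$ and solves one quadratic subproblem per step. With $H_k,K_k,\beta_k$ evaluated at $x_k$, it is
$$\begin{aligned}&0\in F(x_k)+\beta_kH_k(z_{k+1}-x_k)+N_C(z_{k+1}),\\&x_{k+1}=z_{k+1}-(1+\beta_k)^{-1}H_k^{-1}K_k(z_{k+1}-x_k).\end{aligned}\tag{17}$$

**Theorem 3.** *Let $x^*$ be admissible. There is $\delta>0$ such that, for every $C$ for which $x^*$ solves (1) and every $x_0$ with $\|x_0-x^*\|\le\delta$, the iterates (17) are admissible and converge to $x^*$ with R-factor at most $\tau(x^*)$.*

*Proof.* Suppose $x_k$ is near $x^*$. Drop the index $k$, and write $d:=z_{k+1}-x^*$, $\gamma:=(1+\beta)^{-1}$ and $\|e\|_H^2:=\langle He,e\rangle$. Then $e_{k+1}=d-\gamma H^{-1}K(d-e)$. Since $K$ is skew and $\gamma\kappa=\tau$,
$$\|e_{k+1}\|_H^2\le\|d\|_H^2+2\gamma\langle Ke,d\rangle+\tau^2\|d-e\|_H^2=\tau^2\|e\|_H^2+2\gamma W,\tag{18}$$
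where
$$W:=\langle(H+K)e+\beta H(d-e),d\rangle.$$
The equality in (18) follows by expanding and using (4).

Put $\nu:=F(x^*)$. Lemmas 1 and 2 give
$$d=O(\|e\|),\qquad\langle\nu,d\rangle=O(\|e\|^2),\qquad\langle F(x_k)-\nu+\beta H(d-e),d\rangle\le0.$$
Hence $e_{k+1}=O(\|e\|)$ and $\langle F(x_k),d\rangle=O(\|e\|^2)$, and
$$W\le\langle(H+K-F'(x_k))e,d\rangle+O(\|e\|^3).$$
The bilinear form on the right vanishes on $T(x_k)\times T(x_k)$. Therefore
$$W\le c\,|\langle F(x_k),e_k\rangle|\,\|e_k\|+c\,\|e_k\|^3.\tag{19}$$

The correction $x_{k+1}-z_{k+1}$ lies in $T(x_k)$. Thus $\langle F(x_k),e_{k+1}\rangle=O(\|e_k\|^2)$, and so $\langle F(x_{k+1}),e_{k+1}\rangle=O(\|e_k\|^2)$. Use this bound, with $k-1$ in place of $k$, in (19). Let $\|\cdot\|_*$ be the norm given by $H(x^*)$. Since $H$ and $\tau$ are Lipschitz near $x^*$, (18) becomes
$$\|e_{k+1}\|_*^2\le\tau(x^*)^2\|e_k\|_*^2+c'\|e_{k-1}\|_*^3.\tag{20}$$
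This holds for $k\ge1$ whenever $x_{k-1}$ and $x_k$ are near $x^*$. The neighborhood and the constants do not depend on $C$.

Let $\tau(x^*)<t<1$, and choose a small $\eta>0$ with $\tau(x^*)^2t^2+c'\eta\le t^4$. If $\|e_m\|_*\le\eta$ and $\|e_{m+1}\|_*\le\eta t$, then (20) gives $\|e_{m+j}\|_*\le\eta t^j$ for all $j$, by induction. Since $e_1=O(\|e_0\|)$, one fixed value of $t$ with $m=0$ gives convergence when $\delta$ is small. Every other value of $t$ can then be used with $m$ large enough. ∎

Starting (17) from all rational points gives a countable family in which, for every $C$ and every admissible solution, some member has R-factor at most $\tau(x^*)$. By Theorem 2, no countable family guarantees less than $\tau(x^*)/200$ for all solutions near a nonintegrable admissible point. In this sense $\tau$ is the best linear rate up to a factor independent of $F$ and $n$. We have not determined the exact factor.

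## 6. Examples.

The set in Theorem 2 is constructed to defeat the given methods. For BFGS there are also explicit runs on very simple sets that fail to be superlinear.

Identify $R^2$ with the complex plane. Let $\kappa>0$ and $\alpha:=1+i\kappa$, and consider the equation $\alpha u=0$. Apply BFGS, with $B_1=B_0^+$, from
$$u_0=-\bar\alpha/\alpha,\qquad B_0=\begin{pmatrix}1&-\kappa\\-\kappa&1+2\kappa^2\end{pmatrix}.$$
Then $s_0=(1,0)^T$, $B_0s_0=(1,-\kappa)^T$ and $y_0=(1,\kappa)^T$. Hence
$$u_1=\lambda u_0,\quad\lambda:=-\frac{2i\kappa}{\bar\alpha},\qquad B_1=\begin{pmatrix}1&\kappa\\\kappa&1+2\kappa^2\end{pmatrix}.$$
In complex notation,
$$B_0z=(1+\kappa^2)z-i\kappa\bar\alpha\,\bar z,\qquad B_1z=(1+\kappa^2)z+i\kappa\alpha\,\bar z.$$
Conjugating $B_0$ by the rotation $\lambda/|\lambda|$ multiplies the coefficient of $\bar z$ by $\lambda/\bar\lambda=-\alpha/\bar\alpha$, and so produces $B_1$. The iteration commutes with rotations and dilations. It follows that
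$$u_k=\lambda^ku_0\quad\text{for all }k,\qquad|\lambda|=\frac{2\kappa}{\sqrt{1+\kappa^2}}.\tag{21}$$
The same holds for every positive multiple of $u_0$. We draw three conclusions.

**A complementarity problem.** Take $C=R^3_+$ and
$$F(x)=\big((x_1-1)-\kappa(x_2-1),\ \ \kappa(x_1-1)+(x_2-1),\ \ 1+x_3\big),\qquad0<\kappa<1/\sqrt3.$$
This problem is strongly monotone, and its solution $x^*=(1,1,0)$ is strictly complementary. Start at $x^*+t(u_0,0)$, for small $t>0$, with the matrix $\operatorname{diag}(B_0,1)$. The iterates stay on the face $x_3=0$ and follow (21). They converge linearly, with ratio exactly $|\lambda|$.

**The hypothesis $F(x^*)\ne0$.** Take $F(u)=\alpha u$ in the plane, with $\kappa>1/\sqrt3$. For $C=R^2$, (21) gives divergent BFGS runs that start arbitrarily near the solution. For every $C$ that does not contain the origin, Theorem 1 shows that BFGS converges locally and Q-superlinearly from every symmetric positive definite $B_0$. Here a binding constraint is what makes the symmetric update work.

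**A pointwise converse.** For BFGS, the uniform conclusion (7) of Theorem 1 fails at every admissible point $x^*$ with $\tau(x^*)>0$. To see this, choose a plane $\Pi\subset T(x^*)$, and coordinates on it, in which the form of $F'(x^*)$ is that of multiplication by $1+i\kappa(x^*)$. Let $C=x^*+\Pi$. Start at $x^*+tu_0$ with a fixed symmetric positive definite matrix whose form on $\Pi$ is $B_0$, and update at every step.

All steps lie in $\Pi$, so the restricted forms obey the two-dimensional BFGS formula. As $t\to0$, the first updated matrix stays in a compact set of positive definite matrices. By continuity, each fixed ratio $q_k$ tends to $|\lambda|>0$. Hence $\sum q_k^2\to\infty$, and no constants $\delta$ and $Q$ can satisfy (7).
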